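# Recognizing Noiseless Associations: The Exact Generality of the Maximal Information Coefficient

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Reshef et al. [1] designed the maximal information coefficient (MIC) to give high scores to noiseless relationships of any shape. Theorem 4 of their supplement involves no probability. It says that *every* large data set on a finite union of nowhere-flat, nowhere-vertical differentiable curves has MIC close to 1. We ask which other subsets of the plane have this property, and how quickly the score approaches 1. The answer depends only on the permutation patterns that the set contains.

We give definitions in Section 2. In Section 3 we prove the following, where $B$ is the bound on the number of grid cells and logarithms have base 2.

- For every subset of the plane containing arbitrarily large data sets, the lowest MIC of its $n$-point data sets behaves in exactly one of three ways. (Theorem 1)
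  - It equals 1 for all large even $n$.
  - It is $1-\Theta(1/\log B)$. In this case it is at most $1-(1-o(1))/\log B$, and the constant 1 is tight.
  - It tends to 0. This happens if and only if the set contains every permutation pattern.
- For samples from a non-degenerate distribution on a finite union of curves, $(1-\mathrm{MIC})\log B$ converges to $2\min\{H(Y|X),H(X|Y)\}$. (Theorem 2)
- Data that omit a single pattern of length $r$ have MIC at least $1-(2\log(r-1)+o(1))/\log B$. The constant is exact for monotone patterns, and exact up to an additive $O(1)$ for almost all patterns. For the pattern 132, the golden ratio replaces $r-1$. (Theorem 3)
- If the pattern occurs with small frequency $\delta$, the same bound holds with $\min\{B,\delta^{-2/(r-1)}\}$ in place of $B$. This is also tight. (Theorem 4)

The argument in [1] gives an $O(1/\log B)$ bound for curves, with a constant that depends on the number of arcs. Later work identifies the large-sample limit of MIC for a fixed distribution [2, 3]. We know of no earlier converse or sharp rate.

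The closest result outside this literature is due to Garbe, Hladký, Kun and Pekárková [4]. They show that if a distribution with uniform marginals omits a pattern of length $r$, then $Y$ takes at most $r-1$ values given $X$. This is a statement about the limit and gives no bound at a finite grid size.

Our main outside tool is the Marcus–Tardos theorem [5]. Applied directly to square grids, it already shows that omitting a pattern forces MIC toward 1. However, by a result of Fox [6], the constant obtained that way is $r^{\Omega(1)}$ for almost all patterns, whereas the true constant is $2\log r+O(1)$.

## 2 Materials and methods: main definitions

### 2.1 MIC and the deficit of a grid

A *data set* is a finite set $D\subset\mathbb R^2$ with distinct $x$-values and distinct $y$-values. We write $n=|D|$. The *pattern* of $D$ is the permutation listing its $y$-ranks from left to right. A set *omits* a pattern $\pi$ if no data set inside it has pattern $\pi$.

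An *$\ell$-by-$k$ grid* $(P,Q)$ partitions the $x$-axis into $\ell$ intervals (columns) and the $y$-axis into $k$ intervals (rows). Empty intervals are allowed. Given a random point, drawn from a distribution or uniformly from a data set, we also write $P$ and $Q$ for its column and row. An *equipartition* of $D$ has parts whose sizes differ by at most one. Binary entropy is denoted by $h$.

**Definition 2.1** ([1]). $\mathrm{MIC}(D)$ is the maximum of $I(P;Q)/\log\min\{k,\ell\}$ over all $\ell$-by-$k$ grids with $k,\ell\ge2$ and $k\ell<B$. Here $B=B(n)\to\infty$, and $B=O(n^{1-\varepsilon})$ for a fixed $0<\varepsilon<1$.

MIC depends only on the pattern of $D$, and is unchanged by reflecting or exchanging the axes. We call

$$\log k-I(P;Q)=\bigl(\log k-H(Q)\bigr)+H(Q|P)$$

the *deficit* of a grid. Both terms on the right are non-negative. If $k\le\ell$, then $k<\sqrt B$ and the grid scores $1-\text{deficit}/\log k$.

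### 2.2 Classes and their multiplicity

**Definition 2.2.** A *class* $\mathcal F$ is a family of data sets that is closed under taking subsets and has members of every size. Its *gap* is

$$\operatorname{gap}_{\mathcal F}(n)=\max\{1-\mathrm{MIC}(D): D\in\mathcal F,\ |D|=n\}.$$

The main examples are the data sets inside a fixed subset of the plane, and the class $\mathrm{Av}(\pi)$ of all data sets omitting $\pi$.

A data set *fills* a grid if it has a point in every cell. A line *bisects* $D$ if exactly $n/2$ points lie strictly on each side.

**Definition 2.3.** For $m\ge 2$, a data set of even size is *$(m,L)$-tangled* if it fills

1. an $L$-by-2 grid whose horizontal line bisects it,
2. a 2-by-$L$ grid whose vertical line bisects it,
3. an $L$-by-$m$ grid, and
4. an $m$-by-$L$ grid.

The *multiplicity* of $\mathcal F$ is the supremum of those $m\ge2$ for which $\mathcal F$ has an $(m,L)$-tangled member for every $L$. It is 1 if there is no such $m$.

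Multiplicity is a version of the vertical and horizontal line tests for finite data. It measures how badly a class can fail both tests at once.

## 3 Proofs about MIC

### 3.1 Preliminaries

We begin with two elementary estimates.

**Lemma 3.1.** *Let $(P,Q)$ be an $\ell$-by-$k$ grid with $k,\ell\ge2$ whose heaviest row has mass $p$.*

1. *We have $\log k-H(Q)\ge\max\{p\log k-1,\ 2(p-1/k)^2\}$.*
2. *If $Q$ is an equipartition of $D$ and $k\ell<B$, then $1-\mathrm{MIC}(D)\le (H(Q|P)+2k/n)/\log k$.*

*Proof.* Part 1 follows from $H(Q)\le 1+(1-p)\log k$ and from Pinsker's inequality. In part 2 we have $p\le 1/k+1/n$, so $H(Q)\ge-\log p\ge\log k-2k/n$. Also, the normalizing factor is at most $\log k$. □

The next lemma lets us pass from distributions to samples. The argument is the standard one for data-dependent partitions [7].

**Lemma 3.2.** *Let $D$ consist of $n$ independent samples from a distribution $\mu$ with continuous marginals. With probability at least $1-n^{-2}$, the values of $I(P;Q)$ under $D$ and under $\mu$ differ by at most $n^{-\varepsilon/3}$ for every grid with fewer than $B$ cells. This holds for all $n$ beyond a threshold that does not depend on $\mu$.*

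*Proof.* Unions of cells of such grids pick out at most $s=B^2(n+1)^B2^B$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality [8, Theorem 12.5], the empirical and true masses of all these unions agree to within $t$, except with probability at most $8se^{-nt^2/32}$. Take $t=n^{-\varepsilon/2}\log n$.

Distributions on at most $B$ symbols at total variation distance at most $t\le 1/2$ have entropies within $t\log B+h(t)$ of each other. Apply this to $H(P)$, $H(Q)$ and $H(P,Q)$. □

Note that $n^{-\varepsilon/3}=o(1/\log B)$.

We also use three known results. Call a 0/1 matrix *$g$-free* if its rows and columns cannot each be split into $g$ intervals so that all $g^2$ blocks contain a one.

**Lemma 3.3** (Marcus and Tardos [5]; in this form, [6, Theorem 13]). *A $g$-free $k\times k$ matrix has at most $3g2^{8g}k$ ones.*

**Lemma 3.4** (Fox [6, Theorem 6]). *Let $u,g$ be integers and $0<q<1/2$, with $3\le u\le qg/4$. For $N=2^u$, there is a $g$-free $N\times N$ matrix with at least $(1-q)^{(u+1)^2}N^2-1$ ones.*

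**Lemma 3.5** (Pyber [9]). *A graph on $v$ vertices with average degree greater than $64d^2\log v$ has a $d$-regular subgraph.*

### 3.2 The lowest MIC in a class is perfect, approaches 1 logarithmically, or approaches 0

**Theorem 1.** *Let $\mathcal F$ be a class of multiplicity $m$.*

1. *If $m=1$, then for large $n$ the gap is 0 when $n$ is even and at most $n^{-2}$ when $n$ is odd.*
2. *If $2\le m<\infty$, then*
$$\frac{\max\{1,\frac18\log m\}-o(1)}{\log B}\le\operatorname{gap}_{\mathcal F}(n)\le\frac{2\log m+o(1)}{\log B}.$$
3. *We have $m=\infty$ if and only if every pattern occurs in $\mathcal F$. In that case $\operatorname{gap}_{\mathcal F}(n)\to1$.*

We first bound the gap from each side, and then assemble the proof.

#### 3.2.1 Upper-bounding the gap

The following proposition is a geometric form of a conjecture of Alon and Friedgut on sparse words [10]. Klazar [11] showed that conjecture to be equivalent to the statement later proved in [5]. We include the short deduction.

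**Proposition 3.6.** *For all $m,L\ge1$ there is an integer $C$ with the following property. If $D$ fills no $L$-by-$(m+1)$ grid, then every partition into $k$ rows extends to a grid with at most $Ck$ columns, each having at most $m$ occupied cells.*

*Proof.* Let $g=\max\{L,m+1\}$ and $c=3g2^{8g}$. The set $D$ fills no $g$-by-$g$ grid. By Lemma 3.3, it occupies at most $ck$ cells of any $k$-by-$k$ grid.

Scan $D$ from left to right, closing a block as soon as it meets $m+1$ rows. Put $T=(L-1)\binom c{m+1}+1$. Any $T$ consecutive closed blocks together meet more than $c$ rows. Otherwise $L$ of them would meet the same $m+1$ rows, and $D$ would fill an $L$-by-$(m+1)$ grid.

It follows that there are fewer than $Tk$ closed blocks, since $Tk$ of them would give a $k$-by-$k$ grid with more than $ck$ occupied cells. Make two columns from each closed block by splitting off its last point, and one more column from the leftover points. Then $C=2T$ suffices. □

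**Corollary 3.7.** *For fixed $m$ and $L$, a data set that fills no $L$-by-$(m+1)$ grid has $1-\mathrm{MIC}\le(2\log m+o(1))/\log B$, uniformly over such data sets.*

*Proof.* Apply Proposition 3.6 to an equipartition into $k=\lceil\sqrt{B/C}\rceil-1$ rows. Then $H(Q|P)\le\log m$, and Lemma 3.1 applies. □

#### 3.2.2 Lower-bounding the gap

Given a filled grid with $m$ rows, choose one point in each cell. We call the $m$ points chosen in one column a *tooth*. Teeth of a filled grid with $m$ columns are defined in the same way with the axes exchanged. Teeth force conditional entropy on every coarse grid.

**Lemma 3.8.** *Suppose $D$ contains $t$ teeth of one grid with $m$ rows. Let $(P,Q)$ be any $\ell$-by-$k$ grid, with heaviest row of mass $p$. Let $u$ be the number of these teeth that have two points in one row of $Q$. Then $u\le(m-1)pn$, and*

$$H(Q|P)\ge (t-\ell-u)\,\frac{m\log m}{n}.$$

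*Proof.* At most $m-1$ rows of $Q$ meet two rows of the filled grid. Each of the $u$ teeth has a point in one of these rows, which gives the first claim.

The teeth have disjoint $x$-ranges, so fewer than $\ell$ are cut by $P$. Hence at least $t-\ell-u$ teeth lie in a single column and meet $m$ different rows. Let $W$ be the partition of $D$ into these teeth and singletons. Since $W$ determines $P$, we have $H(Q|P)\ge H(Q|W)$, which gives the second claim. □

Teeth alone are not enough, because a grid with few rows might keep every tooth inside a row. The next proof chooses a subset for which any such grid is unbalanced.

**Proposition 3.9.** *If $\mathcal F$ has $(m,L)$-tangled members for every $L$, then*

$$\liminf_{n\to\infty}\ \operatorname{gap}_{\mathcal F}(n)\log B\ge\max\{1,\tfrac18\log m\}.$$

*Proof.* Fix $\theta\in\{0,1/8\}$ and $0<\eta<1/100$. Set

$$a=\left\lfloor\frac{(1-2\theta-\eta)n}{4}\right\rfloor,\qquad t=\left\lfloor\frac{\theta n}{2m}\right\rfloor,\qquad c=n-4a-2mt\ge(\theta+\eta)n.$$

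*The data set.* Take an $(m,10n)$-tangled member of $\mathcal F$. Its first grid provides $10n$ pairs that straddle the horizontal bisector and have disjoint $x$-ranges. At least $4n$ of them lie entirely on one side of the vertical bisector. After a reflection, this is the left side. Likewise, we may assume that $4n$ pairs from the second grid lie entirely above the horizontal bisector.

The upper-left quadrant then has at least $4n$ points. Since both lines bisect, the lower-right quadrant has equally many. Form $D$ from the following, chosen disjointly:

- $a$ of the left-hand pairs and $a$ of the upper pairs;
- $t$ teeth from each of the third and fourth grids;
- $c$ points of the lower-right quadrant.

Only $n$ points are used, and each excludes at most one candidate of each kind, so this is possible. The construction treats the two axes symmetrically. It therefore suffices to bound the deficit of grids with $k\le\ell<B$. Let $p$ be the mass of the heaviest row, and let $n$ be large.

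*Every grid has deficit at least $2\eta^2/25$.* Let $u$ count the left-hand pairs that lie inside a single row. If $u\le a-\eta n/4$, Lemma 3.8 gives a deficit of at least $\eta/2-o(1)$.

Suppose instead that $u>a-\eta n/4$. These pairs all lie in the row $R$ that contains the horizontal bisector.

- If $k\ge3$, then $p\ge2u/n\ge 1/2-\theta-\eta-o(1)>0.36$.
- If $k=2$, then $R$ contains the whole lower or upper half-plane. In the first case it has at least $a+c+u\ge(1/2+\eta/4)n-2$ points. In the second it has at least $3a>0.55n$ points.

In each case $p-1/k\ge\eta/5$, and Lemma 3.1 gives the claim.

*Grids with many rows have deficit at least $\kappa-\eta$, where $\kappa=\max\{2a/n,\ tm\log m/n\}$.* If $p\le\eta/(2m^2\log m)$, this follows from Lemma 3.8, applied once to the pairs and once to the teeth. If $p$ is larger, Lemma 3.1 gives a deficit of at least $p\log k-1$. This exceeds $\log m\ge\kappa$ once $k\ge k_0(m,\eta)$.

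Since $k<\sqrt B$, the two claims give

$$1-\mathrm{MIC}(D)\ge\min\left\{\frac{2\eta^2}{25\log k_0},\ \frac{2(\kappa-\eta)}{\log B}\right\}.$$

Let $n\to\infty$ and then $\eta\to0$. The choice $\theta=0$ gives the constant 1, and $\theta=1/8$ gives $\frac18\log m$. □

*Proof of Theorem 1.* Suppose $m<\infty$, and choose $L$ so that no member of $\mathcal F$ is $(m+1,L)$-tangled. Given $D\in\mathcal F$, delete at most one point to obtain a set $D'$ of even size. One of the four conditions of Definition 2.3 fails for $D'$. If $m=1$, one of the first two fails, since they imply the other two. By symmetry we need only consider conditions 1 and 3.

If condition 1 fails, then $D'$, read from left to right, has fewer than $2L$ runs above and below its horizontal bisector. So $D$ has at most $2L+1$ runs. One column per run gives $H(Q|P)=0$. This grid scores 1 for even $n$, and $h(\frac12-\frac1{2n})\ge1-n^{-2}$ for odd $n$.

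If condition 3 fails, then $D$ fills no $(L+1)$-by-$(m+1)$ grid, and Corollary 3.7 applies. Together with Proposition 3.9, this proves parts 1 and 2.

A set that fills an $r$-by-$r$ grid contains every pattern of length $r$. Conversely, a slightly rotated $L\times L$ lattice with $L$ even is $(L,L)$-tangled, and this property depends only on its pattern. This proves the equivalence in part 3. Finally, Lemma 3.2 for the uniform distribution on a square shows that some pattern of length $n$ has MIC at most $n^{-\varepsilon/3}$. □

**Remark 3.10.** Call the graph of a strictly monotone function on an interval a *monotone arc*. A union of $s$ monotone arcs meets at most $s(2k-1)$ cells of a $k$-by-$k$ grid, so its multiplicity is finite. This recovers Theorem 4 of [1].

For the graph of a non-constant continuous function $f$ on an interval, only the two extreme cases occur. If the number of sign changes of $f-y$ is bounded over all levels $y$, the multiplicity is 1. Otherwise, for every $L$, the intermediate value theorem gives a horizontal band that $f$ crosses $L$ times, so every pattern occurs. In particular, the graph of $x^2\sin(1/x)$ contains data sets with MIC tending to 0. The bound on level crossings used in the proof of [1, Proposition 6.14] is therefore needed as a hypothesis there.

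#### 3.2.3 The constant 1 in Theorem 1 is tight

**Proposition 3.11.** *There is a union of five segments whose gap is $(1+o(1))/\log B$.*

*Proof.* In a $4\times4$ array of unit squares, take the open increasing diagonals of the squares whose (column, row) indices are

$$(1,2),\quad(1,3),\quad(2,4),\quad(3,4),\quad(4,1).$$

Place $L$ points on each of the first four segments and $2L$ on the last. Let the points on the first two alternate in $x$, and those on the next two alternate in $y$. The central lines of the array bisect this set, so it is $(2,L)$-tangled. Proposition 3.9 gives the lower bound.

In any data set on the segments, either the first two or the next two carry at most half of the points. In the first case, take an equipartition into $k=\lceil\sqrt{B/5}\rceil-1$ rows. Cut the $x$-axis at the three interior lines of the array and wherever a segment changes row. This makes at most $5k$ columns. Those in the first strip of the array have at most two occupied cells, and the others at most one. Thus $H(Q|P)\le1/2$, and Lemma 3.1 applies. In the second case, exchange the axes. □

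The constant $2\log m$ is also tight for every $m$, as we show in Section 3.4.1.

### 3.3 On finite unions of curves, conditional entropy sets the exact rate

Let $(X,Y)$ have continuous marginals and lie on finitely many monotone arcs. The law of $Y$ given $X=x$ then has finite support. We write $H(Y|X)$ for its average Shannon entropy.

Call the distribution *degenerate* if, for some $k\ge2$, the partition of one variable into $k$ equally likely intervals is almost surely a function of the other variable. To check non-degeneracy, it suffices to show that the distribution is *interlocked*. By this we mean that no event $\{Y\le y\}$ with probability in $(0,1)$ is determined by $X$, and likewise with the variables exchanged.

**Lemma 3.12.** *For a non-degenerate distribution as above, let $d_k=\inf_Q(\log k-I(X;Q))$, where $Q$ ranges over partitions into $k$ rows. As $K\to\infty$,*

$$\min_{2\le k\le K}\frac{d_k}{\log k}\ge\frac{H(Y|X)-o(1)}{\log K}.$$

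*Proof.* It suffices to show that every $d_k$ is positive and that $\liminf d_k\ge H(Y|X)$. The distribution function of $Y$ is injective outside a null set, so we may assume that $Y$ is uniform on $[0,1]$.

By Fano's inequality, $I(X;Q)$ is continuous in the cut points of $Q$. Hence the infimum is attained, say at $Q_k$. If $d_k=0$, then $H(Q_k)=\log k$ and $H(Q_k|X)=0$, which non-degeneracy excludes.

Along any subsequence on which $d_k$ is bounded, Lemma 3.1 shows that the widest row of $Q_k$ has width tending to 0. So for almost every $x$, the rows eventually separate the finitely many values of $Y$ given $X=x$. Since $d_k\ge H(Q_k|X)$, Fatou's lemma completes the proof. □

**Theorem 2.** *Let $(X,Y)$ be non-degenerate, have continuous marginals, and lie on finitely many monotone arcs. For $n$ independent samples $D_n$, almost surely*

$$\mathrm{MIC}(D_n)=1-\frac{2\min\{H(Y|X),H(X|Y)\}+o(1)}{\log B}.$$

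*Proof.* By Lemma 3.2 and the Borel–Cantelli lemma, we may score grids under the distribution itself. Since $I(P;Q)\le I(X;Q)$, Lemma 3.12 with $K=\sqrt B$ bounds the score of all grids with $k\le\ell$. Exchanging the axes handles the remaining grids.

For the other direction, suppose there are $s$ arcs, and let $J$ be the index of the first arc containing $(X,Y)$. Take $k=\lceil\sqrt{B/(s+1)}\rceil-1$ equally likely rows. Cut the $x$-axis wherever an arc changes row, and also at the $2^j$-quantiles of $X$, where $j=\lfloor\log k\rfloor$. This makes at most $(s+1)k$ columns.

Now $P$ and $J$ together determine $Q$. Martingale convergence for the quantile partitions therefore gives

$$H(Q|P)\le H(J|P)\le H(J|X)+o(1).$$

Given $X$, the variables $J$ and $Y$ determine each other, so $H(J|X)=H(Y|X)$. The same construction works with the axes exchanged. □

**Remark 3.13.** The uniform distribution on a circle is interlocked, and both of its conditional entropies equal 1. Its samples therefore score $1-(2+o(1))/\log B$. With the default $B=n^{0.6}$, the expression $1-2/\log B$ is $0.67$ at $n=1000$, where Table S1 of [1] reports $0.71$. It reaches $0.9$ only at about $n=10^{10}$.

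### 3.4 One omitted pattern forces a high MIC

Write $\operatorname{gap}_\pi$ for the gap of $\mathrm{Av}(\pi)$, and let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *Let $\pi$ be a fixed pattern of length $r\ge3$, and let $n\to\infty$.*

1. *We have $\limsup\operatorname{gap}_\pi(n)\log B\le2\log(r-1)$. If $\pi$ is monotone, the limit exists and equals this bound.*
2. *If $r=3$ and $\pi$ is not monotone, the limit is $2\log\varphi$.*
3. *For all but $o(r!)$ of the patterns of length $r$, we have $\liminf\operatorname{gap}_\pi(n)\log B\ge2\log\lfloor r/3\rfloor$.*

Arratia [12] conjectured that $(r-1)^2$ bounds the exponential growth rate of the number of permutations omitting $\pi$. That conjecture is false [13], and fails badly for almost all patterns [6]. Part 1 shows that the corresponding bound does hold for MIC.

#### 3.4.1 Monotone patterns have the largest gap

*Proof of part 1.* A data set omitting $\pi$ fills no $r$-by-$r$ grid, so Corollary 3.7 gives the upper bound.

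For equality, let $m=r-1$ and $T>m$. Let $\nu_T$ be the law of $(X,X+J)$, where $X$ is uniform on $(0,T)$ and $J$ is independent and uniform on $\{0,\dots,m-1\}$. It lies on $m$ increasing lines, so its samples omit the decreasing pattern of length $r$.

This distribution is interlocked. Indeed, every non-trivial $y$-threshold separates $x$ from $x+m-1$ for an interval of values $x\in(0,T)$. Every non-trivial $x$-threshold separates $y-1$ from $y$ for an interval of values $y\in(1,T)$.

We have $H(Y|X)=\log m$. Given $Y=y\in(m-1,T)$, the variable $X$ is uniform on $m$ values, so $H(X|Y)\ge(1-m/T)\log m$. Apply Theorem 2 and let $T\to\infty$. A reflection handles the increasing pattern. □

The union of these $m$ lines has multiplicity at most $m$, so it also attains the upper bound in Theorem 1.

#### 3.4.2 The pattern 132 gives the golden ratio

*Proof of part 2.* The four patterns are reflections of one another, so take $\pi=132$.

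*Lower bound.* Let $U$ be uniform on $(0,1)$. Independently choose one of the points $(U,U)$, $(-U,U)$, $(U,-U)$, with probabilities proportional to $\varphi,1,1$. In any three-point data set on these rays, a point farthest from the origin lies northeast, northwest or southeast of both others. No point of 132 does so, and hence 132 is omitted.

Given $X=x>0$, both $Y=x$ and $Y=-x$ are possible. The same holds with the variables exchanged, so the distribution is interlocked. Both conditional entropies equal

$$\frac{\varphi+1}{\varphi+2}\,h(1/\varphi)=\log\varphi,$$

and Theorem 2 applies.

*Upper bound.* Suppose $D$ omits 132, and consider its highest point. If this point is rightmost, split it from the rest. Otherwise, every point to its left is higher than every point to its right, and we split $D$ just after it.

Repeating this gives a binary tree whose nodes are subsets of $D$, consecutive in both coordinate orders. Two siblings lie northwest and southeast of each other, unless one is a single point northeast of the other.

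Let $T=\lfloor\sqrt B\rfloor$ and $s=n/T\ge1$. Call a node *heavy* if it has more than $s$ points. A heavy node is an *end* if it has no heavy child, and a *link* if it has exactly one. The light child of a link lies northwest, northeast or southeast of the heavy child. Every point belongs to an end or to the light child of a link.

The ends are disjoint, so there are fewer than $T$ of them, each with at most $2s$ points. The links consequently form fewer than $2T$ descending paths. Cut each path greedily into pieces whose light children total at most $2s$ points, and at least $s$ points except in the last piece. This gives at most $3T$ pieces.

The points in the light children of a piece form a set $V\setminus V'$ for two nodes $V'\subset V$. None of them is southwest of $V'$. Use the points left and right of $V'$ as two columns, and those above and below $V'$ as two rows. Give each end one column and one row. We obtain a grid $(P',Q')$ with at most $8T$ columns and $8T$ rows, each of mass at most $2/T$.

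We bound its conditional entropies by cross-entropy. In the right column of each piece, assign probabilities $1/\varphi$ and $1/\varphi^2$ to the northeast and southeast cells. In the top row, assign them to the northeast and northwest cells. All other rows and columns have at most one occupied cell. Each point then pays at most $2\log\varphi$ in total, so

$$H(Q'|P')+H(P'|Q')\le2\log\varphi.$$

Exchanging the axes if necessary, assume $H(Q'|P')\le\log\varphi$. Let $Q$ be an equipartition into $k=\lfloor T/\log B\rfloor$ rows. A row of $Q'$ containing $j$ cuts of $Q$ contributes at most $(2/T)\log(1+j)\le2j/T$ to $H(Q|Q')$. Hence

$$H(Q|P')\le\log\varphi+2k/T.$$

For large $n$ we have $8Tk<B$, and $\log k\sim\frac12\log B$. Lemma 3.1 completes the proof. □

#### 3.4.3 Almost all patterns have nearly the largest gap

We construct a single set that omits almost all patterns of length $r$ and yet has about $r/3$ branches in both directions.

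*Proof of part 3.* Let $r$ be large, and set

$$d=\lfloor r/3\rfloor,\qquad u=\lceil30\log r\rceil,\qquad N=2^u,\qquad g=160u^2.$$

*The distribution.* Lemma 3.4 with $q=1/(40u)$ gives a $g$-free $N\times N$ matrix with at least $N^{1.9}-1$ ones. Here we used $1-q\ge4^{-q}$ and $(u+1)^2\le2u^2$.

View the matrix as a bipartite graph on its rows and columns. Keep each edge independently with probability $N^{-3/4}$, and then delete an edge from each surviving 4-cycle. In expectation at least $N^{1.15}-1-N\ge N^{1.1}$ edges remain. So some outcome has average degree at least $N^{0.1}\ge r^3$. By Lemma 3.5, it has a connected $d$-regular subgraph $A$. As a matrix, $A$ is $g$-free, and any two of its columns share at most one row.

Choose a one-entry $(i,j)$ of $A$ uniformly, where $i$ is its column. Put $(X,Y)=(i+U,j+U)$, with $U$ independent and uniform on $(0,1)$. This distribution lies on a finite union $S$ of increasing segments, and both conditional entropies equal $\log d$.

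It is also interlocked. A non-trivial $y$-threshold separates $j_{\min}+U$ from $j_{\max}+U$ for an interval of values of $U$. For each such value, connectedness gives a column with points on both sides of the threshold. The same argument applies to $x$-thresholds. By Theorem 2, it remains to show that $S$ contains only $o(r!)$ patterns of length $r$.

*A typical pattern would have to lie mostly in a few columns or rows.* Let $s=\lceil r^{0.6}\rceil$. Call a pattern *spread* if it has an entry in every box formed by $s$ consecutive positions and $s$ consecutive values. A uniformly random pattern fails to be spread with probability at most $r^2(1-s/r)^s=o(1)$.

Suppose a data set in $S$ has a spread pattern. Group the columns of $A$ from left to right, closing a group once it holds at least $s$ data points. Do the same for the rows. If both procedures closed $g$ groups, then $A$ would not be $g$-free.

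So, up to exchanging the axes, fewer than $g$ column groups are closed. Each holds fewer than $s$ points outside its last column, and the leftover columns also hold fewer than $s$. Thus all but at most $gs$ of the points lie in some $g$ columns of $A$.

*Few patterns have this form.* There are at most $(r^2+1)^{gs}$ choices for the positions and values of the exceptional points. There are at most $(N(r+1))^g$ choices for the $g$ columns and the number of points in each. Both quantities are $2^{o(r)}$.

Call a row *shared* if it has ones in two of the chosen columns. Each chosen column has ones in fewer than $g$ shared rows. List the row of each of the $r'\le r$ remaining points from left to right. Then list, from bottom to top, the columns of those points that lie in shared rows. Because each segment is increasing, the two lists determine the pattern of these points. The number of pairs of lists is at most

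$$\sum_w\binom{r'}w d^{\,r'-w}g^{w}g^{w}\le(d+g^2)^r.$$

Hence $S$ contains at most $2^{o(r)}(r/3)^r$ spread patterns. This is $o(r!)$, since $r!\ge(r/e)^r$. □

**Remark 3.14.** The authors of [4, Section 2.2] ask how many atoms in both the vertical and horizontal fibers force a given pattern to appear. After its marginals are made uniform, our distribution has $\lfloor r/3\rfloor$ atoms in almost every fiber of both kinds. So for almost all patterns, the answer lies between $r/3$ and their bound $r$.

We have not determined the exact constant for any non-monotone pattern of length at least 4. We have also not optimized the factor $\frac18$ in Theorem 1.

### 3.5 A sharp lower bound on the MIC of noisy data in terms of pattern frequency

Theorem 5 of [1] bounds the MIC of a noisy function in terms of $R^2$ and the slopes of the function. The next bound needs neither a function nor a noise model. The *frequency* of $\pi$ in $D$ is the fraction of $r$-point subsets of $D$ that have pattern $\pi$.

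**Theorem 4.** *Fix a pattern $\pi$ of length $r\ge3$. Let $\delta=\delta(n)\ge0$ tend to 0, and set $K=\min\{\sqrt B,\ \delta^{-1/(r-1)}\}$. Every $n$-point data set in which $\pi$ has frequency at most $\delta$ satisfies*

$$\mathrm{MIC}(D)\ge1-\frac{\log(r-1)+o(1)}{\log K}.$$

*If $\pi$ is monotone, then for every such $\delta(n)$ some sequence of data sets attains equality.*

#### 3.5.1 Lower-bounding MIC

We draw a grid for a small subsample from which $\pi$ has been removed. We then show that it fits all of $D$, using the sample compression argument of Littlestone and Warmuth [14].

*Proof of the inequality.* Let $\zeta=1/\log^2K$, $N=\lfloor\zeta K\rfloor$ and $k=\lfloor\zeta^3K\rfloor$. Fix an equipartition $Q$ of $D$ into $k$ rows, and draw $N$ independent uniform points from $D$.

The expected number of $r$-sets of draws that form $\pi$ is at most

$$\delta N^r\le N(N/K)^{r-1}\le\zeta^2N.$$

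So with probability at least $1-\zeta$, discarding at most $\zeta N$ draws leaves a data set that omits $\pi$.

Let $C$ be the constant of Proposition 3.6 for $m=r-1$ and $L=r$. Define a *mask* by cutting the $x$-axis at $Ck$ of the draws, with repeats allowed, and marking at most $r-1$ cells in each column. On the event above, Proposition 3.6 gives a mask whose marked cells miss at most $\zeta N$ draws.

A mask is described by the indices of its cutting draws and the rows of its marked cells. There are $2^{O(k\log K)}$ descriptions. Fix one, and condition on the draws it names. At least $N/2$ other draws remain independent. If the mask misses more than a $4\zeta$ fraction of $D$, then by the Chernoff bound it misses at most $\zeta N$ draws with probability at most $e^{-\zeta N/4}$.

Since $k\log K=o(\zeta N)$, a union bound shows that some mask misses at most a $4\zeta$ fraction of $D$. Its columns $P$ satisfy

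$$H(Q|P)\le h(4\zeta)+\log(r-1)+4\zeta\log k=\log(r-1)+o(1).$$

For large $n$ the grid has $(Ck+1)k<B$ cells, and $\log k\sim\log K$. Lemma 3.1 gives the result. □

#### 3.5.2 The bound is tight

*Proof of equality.* We may take $\pi$ decreasing. Fix $0<\eta<1/4$. Choose $T$ so that both conditional entropies of the distribution $\nu_T$ from Section 3.4.1 are at least $(1-\eta)\log(r-1)$.

Let $\mu_\infty$ put mass $1-\eta$ on $\nu_T$, and mass $\eta$ uniformly on the increasing diagonal of a square lying northeast of its support. For an integer $q$, obtain $\mu_q$ by spreading the latter mass uniformly over $q$ equal squares that subdivide this diagonal. All these distributions have the same marginals.

Take $q=\lceil\delta^{-1/(r-1)}\rceil$, with $q=\infty$ if $\delta=0$. A copy of $\pi$ in a sample from $\mu_q$ must lie within one small square. Its expected frequency is therefore at most $q(\eta/q)^r\le\eta\delta$. So the frequency is at most $\delta$ with probability at least $3/4$. By Lemma 3.2, it now suffices to bound the scores of grids under $\mu_q$. We treat $k\le\ell$; the other case is the same.

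The distribution $\mu_\infty$ is non-degenerate, because the $1/k$-quantile of either variable is a non-trivial threshold for $\nu_T$. Passing from $\mu_\infty$ to $\mu_q$ preserves $H(Q)$ and can only increase $H(Q|X)$. By Lemma 3.12, every grid with $k\le K^{1+\eta}$ therefore scores at most

$$1-\frac{(1-\eta)^2\log(r-1)-o(1)}{(1+\eta)\log K}.$$

Suppose instead that $k>K^{1+\eta}$. Since $k<\sqrt B$, we have $K=\delta^{-1/(r-1)}$, and so $q\le2K$. Within each small square, $X$ and $Y$ are independent. Conditioning on which of the two parts of $\mu_q$ contains the point gives

$$I(X;Q)\le1+(1-\eta)\log k+\eta\log q.$$

Such a grid scores at most $1-\eta^2/(1+\eta)+o(1)$, which is eventually below the previous bound. Letting $\eta\to0$ slowly completes the proof. □
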